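# The Cost of Overparameterization in Constrained Normalizing Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah, Deshpande and Goyal observed that constrained normalizing flows (CNFs) train more slowly as they get wider. Their theorems assume a small learning rate or small parameter movement, and give no training time that grows with the width. We prove lower bounds for every learning-rate schedule, every sample order, and every bounded density on the unit ball. With width $m$ and $1/\sqrt m$ scaling, projected SGD cannot beat the best Gaussian fit by a constant until its cumulative loss reaches $\tilde\Omega(m^{4/5})$. If the loss stays bounded, it needs $\tilde\Omega(m)$ steps. The bounds hold for a class of initializations that includes the original random one, and an explicit network in this class attains both exponents. The exponent $4/5$ is attained by causing a single loss spike.

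## 1 Introduction

Width helps in many analyses of supervised learning, because a wide network stays close to a linearization that can fit the data. Shah, Deshpande and Goyal (2022), henceforth SDG, asked whether this carries over to normalizing flows. They gave a positive answer for unconstrained flows. For constrained flows, which enforce monotonicity through positive weights, their experiments showed the opposite trend. Explaining this is the first open problem in their paper.

**What was known.** Theorem 3.1 of SDG shows that a CNF with small initial weights is nearly affine after a width-independent number of steps, at a prescribed small learning rate. Their Theorem 3.2 bounds the change in the linearized network, assuming that the parameters move little. These results leave open that a larger learning rate, or a better schedule, removes the slowdown.

**The gain.** Positive weights cannot cancel. If the hidden weights have scale $\sigma$ and the outer weights have total size $A$, the initial flow has slope of order $A\sigma$. We call $A$ the *gain*. A slope of constant order requires $A=\Theta(1/\sigma)$, which is $\Theta(\sqrt m)$ for the initialization $\sigma=1/\sqrt m$ of SDG. Our bounds are stated in terms of $A$.

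### 1.1 Our Contributions

**A lower bound for all schedules.** We allow each learning rate and each sample to be chosen with full knowledge of the network and the target. Even so, improving on the best Gaussian costs cumulative loss $\tilde\Omega(A^{8/5})$. Consequently, time-averaged excess loss $\epsilon$ requires $\tilde\Omega(m^{4/5}/\epsilon)$ steps when $A=\Theta(\sqrt m)$. This is the criterion of SDG's guarantee for unconstrained flows, whose horizon grows at most logarithmically in $m$.

**Sharp exponents.** Runs with bounded loss need $\tilde\Omega(A^2)$ steps. We construct one network on which two schedules attain the two exponents. The schedules differ only in their first step. On this network, a loss spike gives a polynomial speedup over every schedule with bounded loss.

For $A=\Theta(\sqrt m)$, the cost of beating the best Gaussian by a constant is as follows.

| | Lower bound | Our construction |
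|---|---|---|
| Cumulative loss, any schedule | $\tilde\Omega(m^{4/5})$ | $\tilde O(m^{4/5})$ |
| Steps, with bounded loss | $\tilde\Omega(m)$ | $\tilde O(m)$ |

To our knowledge, these are the first lower bounds for CNF training that grow with the width and hold for all learning rates.

**Paper outline.** Section 2 fixes the model. Sections 3 and 4 state the lower and upper bounds, and Section 5 discusses their scope. Full proofs and related work are in the appendix.

## 2 Preliminaries

### 2.1 Learning a distribution with a CNF

Let $p$ be a bounded density on the unit ball of $\mathbb R^d$. For coordinate $i$, write $\tilde x=(x_1,\dots,x_i,1)$ and let $e\in\mathbb R^{i+1}$ be the $i$-th unit vector. The CNF of SDG is
$$f_i(x)=\frac Am\sum_{r=1}^m a_{i,r}\tanh(\theta_{i,r}\cdot\tilde x),\qquad \theta_{i,r}\cdot e\ge\kappa>0 .$$
The outer weights $a_{i,r}>0$ are frozen. In SDG's notation, $A=\tau m\epsilon_a$.

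As in their CNF proofs and experiments, the base distribution is standard Gaussian. The loss and the model density are
$$\ell(f,x)=\sum_i\Big(\tfrac12f_i(x)^2-\log\partial_if_i(x)\Big),\qquad p_f=(2\pi)^{-d/2}\exp(-\ell(f,\cdot)).$$
The excess population loss is
$$K(f)=\mathbb E_p\log(p/p_f).$$
It is nonnegative because $\int p_f\le1$. Let $K_G$ be the KL divergence from $p$ to the Gaussian with the same mean and covariance. No affine flow has excess loss below $K_G$, and $K_G>0$ because $p$ has bounded support.

At step $t$, projected SGD takes a gradient step on $\ell(f,x^{(t)})$ and projects onto the constraints. We write its learning rate as $\eta_t\,m/A^2$ and call $\eta_t\ge0$ the *normalized rate*. For the iterates $f^{(t)}$, put
$$K_t=K(f^{(t)}),\qquad \Phi_t=1+K_t .$$

### 2.2 Initialization

**Definition 2.1.** For $L\ge2$, an initialization is *$L$-regular* if the following hold for every $i$.

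1. We have $0<a_{i,r}\le L$ and $\frac1m\sum_ra_{i,r}^2\le2$, and at least half of the $a_{i,r}$ are at least $1/2$.
2. Every $\theta^{(0)}_{i,r}$ is feasible and has norm at most $L/A$.

SDG draw $a_{i,r}$ from the standard half-normal law. They draw the entries of $\theta_{i,r}$ from $\mathcal N(0,\sigma^2)$, taking the absolute value of the constrained entry. We project this draw onto the constraints and assume $\kappa\le\sigma$, so that the constraint does not override the initial scale.

If $A\sigma=O(1)$, the result is $O(\sqrt{\log m})$-regular with probability $1-o(1)$, by Gaussian tail bounds and the law of large numbers. This includes $\sigma=\tau=1/\sqrt m$, where $A=\epsilon_a\sqrt m$.

## 3 Lower Bounds for Constrained Normalizing Flows

### 3.1 Problems in analyzing arbitrary learning rates

The usual coupling argument bounds parameter movement by the learning rate times the gradient. Here neither factor is bounded: the rate is arbitrary, and the gradient contains $1/\partial_if_i$. One step can saturate every neuron. We therefore bound the length of a step by the population loss before and after it.

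### 3.2 Theoretical analysis

**Theorem 3.1.** *There are $c,C>0$, depending only on $p$, with the following property. Suppose the initialization is $L$-regular and $A\ge\max(C,L^{12})$. Run projected SGD with arbitrary points $x^{(t)}$ of the unit ball and arbitrary rates $\eta_t\ge0$. Let $\Lambda=\max_{t\le T}\Phi_t$, and suppose that either*

*(a) $\sum_{t=0}^T\Phi_t\le cA^{8/5}/L^3$, or*

*(b) $\Lambda\le A^{4/5}$ and $(T+1)\Lambda\le cA^2/L^6$.*

*Then $K_T\ge K_G-CA^{-4/5}$.*

The theorem is deterministic, so it covers both fresh samples and repeated passes over a training set. For the random initialization with $A=\Theta(\sqrt m)$, the two budgets are of order $m^{4/5}/\log^{3/2}m$ and $m/\log^3m$.

**Corollary 3.2.** *Under the same assumptions on $A$ and the initialization, every run satisfies, for every $T\ge1$,*
$$\frac1T\sum_{t=0}^{T-1}K_t\ \ge\ c\min\Big(1,\frac{A^{8/5}}{L^3T}\Big).$$

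For bounded normalized rates, the batch size is irrelevant.

**Proposition 3.3.** *Fix $\Lambda\ge1$, and let each step use the average gradient over an arbitrary batch. Suppose $\eta_t\le\Lambda$ and $\Phi_t\le\Lambda$ for $t\le T$. Then Theorem 3.1(b) holds with constants depending on $p$ and $\Lambda$.*

**Proof Outline.** Near the origin, $\tanh$ is linear up to third order. So all neurons receive almost the same update, multiplied by their outer weights. These weights are positive, so the updates reinforce one another, and a long step must change the output substantially (Lemma B.4). The loss therefore bounds the step length.

The differences between the neurons' updates are smaller by a factor of order $|\theta|^2$. Summing them shows that all neurons stay near the origin until the budget is spent (Lemma C.1). Until then the flow is nearly affine.

## 4 A Matching Construction

### 4.1 Our network and schedules

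Let $d=1$ and $\mu_j=\mathbb E_px^j$. Assume
$$\mu_1=\mu_3=0,\qquad \mu_4>3\mu_2^2 .$$
An example is $p(x)=2(1-|x|)^3$, for which $\mu_2=1/15$ and $\mu_4=1/70$.

For a small constant $\delta$ and any $m\ge A/\delta$, give $\lceil\delta m/A\rceil$ *heavy* neurons outer weight $2$. Give the remaining *light* neurons outer weight $1$. Initialize $\theta_r^{(0)}=a_r(\delta/A,0)$, with $\kappa\le\delta/A$. This initialization is $2$-regular for large $A$.

Train on independent samples from $p$, with
$$\eta_0=\delta B,\qquad \eta_t=\eta:=1/\log^2A\quad(t\ge1).$$
The first step raises the slope of the flow to about $B$.

### 4.2 Theoretical analysis

**Theorem 4.1.** *There are $\delta,\delta'>0$, depending only on $p$, such that the following holds in each case below. With probability $1-o(1)$ as $A\to\infty$, there is a time $T$ with $K_T\le K_G-\delta'$, and:*

*(a) if $B=A^{4/5}$, then $\sum_{t\le T}\Phi_t=O(A^{8/5}\log^2A)$;*

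*(b) if $B=\mu_2^{-1/2}$, then $\max_{t\le T}\Phi_t=O(1)$ and $T=O(A^2\log^2A)$.*

Thus neither exponent in the budgets of Theorem 3.1 can be increased. Since $\Phi_t\ge1$, schedule (a) takes $\tilde O(A^{8/5})$ steps. By Theorem 3.1(b), every schedule with bounded loss needs $\Omega(A^2)$ steps to make the same improvement on this network.

**Proof Outline.** Measure hidden weights in units of $1/A$. The light neurons quickly fit the best Gaussian. The excess kurtosis then drives the heavy weight $y$ at a rate proportional to $y^2/A^2$, so it escapes in about $A^2/y$ steps.

A spike of height $B$ costs loss about $B^2$. During the descent from the spike, the heavy neurons are slightly more saturated, and they lag behind by about $B^3/A^2$. The total cost is about $B^2+A^4/B^3$, which is smallest at $B=A^{4/5}$. Appendix D gives the proof.

## 5 Conclusions and Limitations

At $1/\sqrt m$ scaling, no learning-rate schedule removes the cost of width in CNFs. A loss spike can reduce its exponent from $1$ to $4/5$, and no further.

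Our results have four limitations.

1. The exponents are sharp over regular initializations. We do not prove the upper bounds for half-normal outer weights. Theorem 4.1 gives a constant improvement over the Gaussian, not convergence to $p$.
2. The lower bounds say nothing when $A=O(1)$, that is, when $\tau=O(1/m)$. Some dependence on normalization is unavoidable: duplicating every neuron at fixed $A$ and $\eta_t$ leaves the run unchanged.
3. For runs with very large losses, we bound cumulative and averaged loss, but not the time of the first good iterate.
4. We use SDG's architecture, with one $\tanh$ layer and frozen outer weights. Constants depend on $p$, and hence on $d$.

# Appendix

## A Outline and Notations

Appendices B and C prove the lower bounds, and Appendix D proves Theorem 4.1. Appendix E discusses related work. Appendix F contains the probability estimates.

Constants $c,C$ and those in $O(\cdot)$ depend only on $p$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the $L^2(p)$ norm, and $\langle\cdot\rangle$ for the average over neurons. We fix a coordinate $i$, drop it from the notation, and write $f'=\partial_if_i$ and $z_e=z\cdot e$. Note that $|\tilde x|\le\sqrt2$.

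Set $v_r=A\theta_r$ and $\rho(y)=A\tanh(y/A)$. Then
$$f(x)=\langle a_r\rho(v_r\cdot\tilde x)\rangle,\qquad f'(x)=\langle a_rv_{r,e}\,\rho'(v_r\cdot\tilde x)\rangle,$$
and
$$|\rho(y)-y|\le\frac{|y|^3}{3A^2},\qquad 0\le1-\rho'(y)\le\frac{y^2}{A^2},\qquad|\rho''(y)|\le\frac{2|y|}{A^2}.\tag{A.1}$$

Let $\Pi$ be the projection onto $\{z_e\ge A\kappa\}$. A step at the sample $x$ is $v_r\leftarrow\Pi(v_r-\eta_ta_rG(v_r))$, where
$$G(z)=f(x)\rho'(z\cdot\tilde x)\,\tilde x-\frac{\rho'(z\cdot\tilde x)\,e+z_e\,\rho''(z\cdot\tilde x)\,\tilde x}{f'(x)} .$$
At step $t$, define
$$g_t=G(0)=f(x)\tilde x-\frac e{f'(x)},\qquad\gamma_t=|f(x)|+\frac1{f'(x)},\qquad u_t=\eta_t\gamma_t,\qquad R_t=\max_r|v_r^{(t)}| .$$

## B Coupling

**Lemma B.1** (Coupling of the gradients). *For all $z$, we have $|G(z)-g_t|\le6\gamma_t|z|^2/A^2$.*

*Proof.* The difference is linear in $(f(x),1/f'(x))$. By (A.1), its two vector coefficients have norms at most $2\sqrt2|z|^2/A^2$ and $6|z|^2/A^2$. ∎

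**Lemma B.2** (The loss bounds the output). *We have $\|f_i^{(t)}\|\le C\sqrt{\Phi_t}$.*

*Proof.* The map $f/2$ is also a flow, so $0\le K(f/2)=K(f)-\frac38\sum_i\|f_i\|^2+d\log2$. ∎

**Lemma B.3** (No cancellation). *Suppose $|y_r|\le A$, the reals $\Delta_r$ share a sign, and $|\Delta_r|\ge a_rh$ for some $h\ge 0$. Then*
$$\big|\big\langle a_r\big(\rho(y_r+\Delta_r)-\rho(y_r)\big)\big\rangle\big|\ge c\min(h,A).$$

*Proof.* All summands share a sign. Since $\rho'\ge\operatorname{sech}^22$ on $[-2A,2A]$, each summand with $a_r\ge1/2$ has magnitude at least $\frac12\operatorname{sech}^2(2)\min(h/2,A)$. At least half of the summands are of this kind. ∎

**Lemma B.4** (Every step is visible in the output). *There is $c_1>0$ such that $R_t\le c_1A$ implies*
$$\min(u_t,A)\le C\|f^{(t+1)}-f^{(t)}\|\le C'\big(\sqrt{\Phi_t}+\sqrt{\Phi_{t+1}}\big).$$

*Proof.* Let $x$ be the sample, and consider the idealized increments $W_r=\Pi(v_r-\eta_ta_rg_t)-v_r$. We claim there is a set of test points $x'$, of probability at least $c$, at each of which the numbers $W_r\cdot\tilde x'$ share a sign and have magnitude at least $ca_ru_t$.

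Suppose first that $g_t\cdot e\le0$. The projection is inactive, so $W_r=-\eta_ta_rg_t$. The last coordinate of $g_t$ is $f(x)$, and $1/f'(x)=x_if(x)-g_t\cdot e$. Hence $\gamma_t\le3|g_t|$, and the claim follows from Fact F.1.

Suppose instead that $g_t\cdot e>0$. Then $0<1/f'(x)<x_if(x)$, so $\gamma_t\le2|f(x)|$. Since $v_r$ is feasible, $W_r\cdot e$ lies in $[-\eta_ta_rx_if(x),0]$. Thus, for some $\xi_r\in[0,1]$,
$$W_r=-\eta_ta_rf(x)\,(x_1,\dots,x_{i-1},\xi_rx_i,1).$$
The last vector has inner product at least $1-|x'|$ with $\tilde x'$. The claim again follows from Fact F.1.

Projection is nonexpansive, so by Lemma B.1 the true increment differs from $W_r$ by at most $6c_1^2a_ru_t$. For small $c_1$, the claim therefore holds for the true increments too. Lemma B.3 gives $|f^{(t+1)}(x')-f^{(t)}(x')|\ge c\min(u_t,A)$ on the set of test points. This proves the first inequality. The second follows from Lemma B.2. ∎

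We compare all neurons with a single reference trajectory. Let $\Pi_0$ be the projection onto the cone $\{z_e\ge0\}$, and define
$$Z_0=0,\qquad Z_{t+1}=\Pi_0(Z_t-\eta_tg_t),\qquad E_t=L+\max_r|v_r^{(t)}-A\kappa e-a_rZ_t| .$$
Regularity gives $A\kappa\le L$. Hence $E_0\le3L$ and $|v_r^{(t)}-a_rZ_t|\le E_t$.

**Lemma B.5** (Coupling to the reference trajectory). *For every $t$,*
$$E_{t+1}\le E_t+6Lu_tR_t^2/A^2,\qquad\min(|Z_t|,A)\le C\big(\sqrt{\Phi_t}+E_t\big).$$

*Proof.* Since $\Pi_0$ is positively homogeneous,
$$A\kappa e+a_rZ_{t+1}=\Pi(A\kappa e+a_rZ_t-\eta_ta_rg_t).$$
Nonexpansiveness and Lemma B.1 give the first bound.

For the second, $\rho$ is $1$-Lipschitz and $\langle a_r\rangle\le\sqrt2$. So $f^{(t)}(x)$ is within $2E_t$ of $\langle a_r\rho(a_rZ_t\cdot\tilde x)\rangle$. By Fact F.1 and Lemma B.3 with $y_r=0$, the latter function has norm at least $c\min(|Z_t|,A)$. Apply Lemma B.2. ∎

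## C Proofs of the Lower Bounds

Define
$$S_1=\sum_{t\le T}\Phi_t^{1/2},\qquad S_3=\sum_{t\le T}\Phi_t^{3/2},\qquad D=1+S_3/A^2 .$$

**Lemma C.1** (Bound on the weights). *There is $c_2>0$ such that, for large $A$, the conditions*
$$L\sqrt\Lambda\le A^{4/5},\qquad L^4D\le2A^{2/5},\qquad L^6DS_1\le c_2A^2\tag{C.1}$$
*imply $R_t\le C(L\sqrt{\Phi_t}+L^4D)$ for all $t\le T$.*

*Proof.* We prove by induction that $E_t\le\bar E:=C_2L^3D$, where $C_2\ge3$ is chosen below. This holds at $t=0$. Assume it for all $j\le t$.

By (C.1), $\sqrt{\Phi_j}+\bar E=o(A)$. So Lemma B.5 gives $|Z_j|\le C(\sqrt{\Phi_j}+\bar E)$, and
$$R_j\le L|Z_j|+\bar E\le CL\big(\sqrt{\Phi_j}+\bar E\big)\le c_1A.\tag{C.2}$$
If $t<T$, Lemma B.4 gives $u_j\le C(\sqrt{\Phi_j}+\sqrt{\Phi_{j+1}})$ for $j\le t$, because the right side is less than $A$.

Sum the first bound of Lemma B.5, using $\Phi_j\sqrt{\Phi_{j+1}}\le\Phi_j^{3/2}+\Phi_{j+1}^{3/2}$. This gives
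$$E_{t+1}\le3L+C_1L^3S_3/A^2+C_1L^3\bar E^2S_1/A^2,$$
where $C_1$ does not depend on $C_2$. Take $C_2=2(3+C_1)$ and $c_2=1/(2C_1C_2)$. The first two terms sum to at most $\bar E/2$, and the third is at most $\bar E/2$ by (C.1). This closes the induction, and (C.2) gives the claim. ∎

**Proof of Theorem 3.1.** Take $c\le\min(1,c_2/2)$, and recall that $L^4\le A^{1/3}$. We first check (C.1).

In case (a), put $S=cA^{8/5}/L^3$. Then $\Lambda\le S$, $S_1\le S$ and $S_3\le S^{3/2}$. Hence
$$L\sqrt\Lambda\le A^{4/5},\qquad D\le1+A^{2/5}L^{-9/2}\le2A^{2/5}L^{-4},\qquad L^6DS_1\le2cA^2 .$$

In case (b), we have $S_1\le cA^2/(L^6\sqrt\Lambda)$ and $D\le1+\sqrt\Lambda/L^6\le2\sqrt\Lambda$. Hence
$$L\sqrt\Lambda\le A^{4/5},\qquad L^4D\le L^4+\sqrt\Lambda\le2A^{2/5},\qquad L^6DS_1\le2cA^2 .$$

We may assume $K_T\le K_G$. Lemma C.1 then gives $R_T\le CA^{2/5}$ in every coordinate. Define
$$M_i=\langle a_{i,r}v_{i,r}^{(T)}\rangle,\qquad h_i(x)=M_i\cdot\tilde x .$$
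By (A.1) and positivity of the constrained weights, on the unit ball,
$$|f_i^{(T)}-h_i|\le CA^{-4/5},\qquad 0<\partial_if_i^{(T)}\le\partial_ih_i .\tag{C.3}$$
So $h$ is an affine flow, and $K(h)\ge K_G$. Its logarithmic loss term is no larger than that of $f^{(T)}$. Its expected quadratic term exceeds that of $f^{(T)}$ by at most $CA^{-4/5}$, by (C.3) and Lemma B.2. Therefore $K_G\le K_T+CA^{-4/5}$. ∎

**Proof of Corollary 3.2.** Let $t_0$ be the first time with $K_t\le K_G/2$. If $t_0\ge T$, the average is at least $K_G/2$. Otherwise, for large $A$, condition (a) must fail at time $t_0$. Thus
$$cA^{8/5}/L^3<\sum_{t\le t_0}\Phi_t\le(1+2/K_G)\sum_{t<t_0}K_t+1+K_G .$$
The left side tends to infinity with $A$, so the additive constant can be absorbed. ∎

**Proof of Proposition 3.3.** Replace $G$, $g_t$ and $\gamma_t$ by their batch averages. Only Lemma B.4 used the batch size. It therefore suffices to show $\gamma_j\le C_\Lambda$ inside the induction of Lemma C.1, which we run for all coordinates together.

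By (C.2), $R_j\le C_\Lambda A^{2/5}$. So (C.3) holds at time $j$, and (A.1) also gives $\partial_if_i\ge M_{i,e}/2$. Lemma B.2 and Fact F.1 give $|M_i|\le C_\Lambda$, and hence $|f_i|\le C_\Lambda$ on the ball. Finally,
$$\Lambda\ge K_j\ge-C-\sum_i\log M_{i,e}.$$
Together with the upper bounds on the $M_{i,e}$, this gives $M_{i,e}\ge c_\Lambda$ for every $i$. Hence $\gamma_j\le C_\Lambda$. ∎

## D Optimization in the Construction

Put
$$s_*=\mu_2^{-1/2}>1,\qquad v_*=(s_*,0),\qquad f_*(x)=s_*x,\qquad k=s_*(\mu_4-3\mu_2^2)>0 .$$
Then $K(f_*)=K_G$. We choose a small constant $\omega$, then $\delta\ll\omega^3$, and then let $A\to\infty$. Constants in $O(\cdot)$ do not depend on $\omega$ or $\delta$, while $o(1)$ terms may. *Drift* means the conditional expectation of a one-step increment.

All light neurons share a weight $v=(s,b)$. All heavy neurons share a weight $\hat v=2v+\Delta$. We analyze the iteration without projection and check that it stays feasible. In that iteration,
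$$v_{t+1}=v_t-\eta_tG(v_t),\qquad\Delta_{t+1}=\Delta_t-2\eta_t\big(G(\hat v_t)-G(v_t)\big).$$

Initially $\Delta_0=0$ and $g_0=(\delta x^2-1/\delta,\ \delta x)+o(1)$. So the first step gives
$$v_1=B(e+O(\delta)),\qquad\Delta_1=O(B/A^2).$$

Let $T_*$ be the first time $t\ge1$ at which the state leaves the region
$$s_*/2\le s\le2B,\qquad|b|\le s,\qquad|\hat v|\le A,$$
or $\lfloor A^3\rfloor$ if that is earlier. The heavy fraction $\varphi$ lies in $[\delta/A,2\delta/A]$. So in this region the heavy neurons contribute at most $4\delta$ in magnitude to each of $f$ and $f'$. Also $s/A=o(1)$. By (A.1) and Lemma B.1, uniformly for $|x|\le1$,
$$f=v\cdot\tilde x+O(\delta s),\quad f'=s(1+O(\delta)),\quad\gamma_t=O(s),\quad G(v)=(v\cdot\tilde x)\tilde x-e/s+O(\delta s).\tag{D.1}$$

Set $T_1=1+\lceil\log A/(\delta\eta)\rceil$ in case (a), and $T_1=1$ in case (b).

**Lemma D.1** (The light neurons fit the Gaussian). *With probability $1-o(1)$, for all $1\le t\le T_*$,*
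$$|b_t|\le C\delta s_t,\qquad(1-C\delta)s_*\le s_t\le(1+C\delta)B,\qquad s_t\le C\big(1+B\exp(-c\eta t)\big),$$
*and $|v_t-v_*|\le C\delta$ if also $t\ge T_1$.*

*Proof.* Let $\lambda=\log(s/s_*)$ and $\alpha=b/s$. By (D.1), both have increments $O(\eta)$ before $T_*$. Their drifts are, respectively,
$$-\eta\big[\mu_2(1-\exp(-2\lambda))+O(\delta)\big],\qquad-\eta\big[\alpha(1-\mu_2+s^{-2})+O(\delta)\big].$$
Here second-order terms of size $O(\eta^2)$ have been absorbed, and $\mu_2<1$. Initially $\alpha_1=O(\delta)$ and $\lambda_1=\log(B/s_*)+O(\delta)$.

Apply Lemma F.3 to $\alpha$, $-\alpha$ and $-\lambda$ with $(h,\beta)=(C\delta,0)$. This gives the bound on $b_t$ and the lower bound on $s_t$.

Apply it to $\lambda$ with $(h,\beta)=(1,c)$ to get the exponential bound. Finally, apply it to $\lambda$ with $(h,\beta)=(C\delta,\delta)$. This gives $s_t\le(1+C\delta)B$, and $\lambda_t\le C\delta$ for $t\ge T_1$. ∎

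From now on we stop all processes if a bound of Lemma D.1 fails. While these bounds hold, the state can leave the region only through $|\hat v|>A$.

**Lemma D.2** (The spike separates the neurons). *In case (a), let $D_0=B^3/A^2=A^{2/5}$. With probability $1-o(1)$, we have $T_1<T_*$, we have $\hat v_{t,e}\ge s_*$ for $1\le t\le T_1$, and*
$$\Delta_{T_1}=H(e+O(\delta))\quad\text{for some }H\in[cD_0,CD_0].$$

*Proof.* Lemma D.1 gives $\sum_{1\le t<\min(T_1,T_*)}\eta s_t^j\le CB^j$ for $j=1,3,6$. While $|\Delta_t|\le B$, Lemma B.1 bounds the increment of $\Delta$ by $C\eta s_tB^2/A^2$. By induction, $|\Delta_t|\le CD_0\le B$ up to time $\min(T_1,T_*)$. Hence $|\hat v_t|\le CB<A$, and $T_1<T_*$.

We have $1-\rho'(y)=y^2/A^2+O(y^4/A^4)$. So for $|z|\le CB$,
$$G(z)-g_t=-A^{-2}f(x)(z\cdot\tilde x)^2\tilde x+O(B^2/A^2+B^5/A^4).$$
Both $f(x)$ and $v\cdot\tilde x$ equal $s(x+O(\delta))$, and $\hat v=2v+O(D_0)$. Therefore, at the sample $x=x^{(t)}$,
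$$\Delta_{t+1}-\Delta_t=\frac\eta{A^2}\Big(6s_t^3x^3\tilde x+O(\delta s_t^3)+O(B^2D_0)\Big).$$

The last error sums to $o(D_0)$ over $T_1$ steps. For the main term, $\mathbb E[x^3\tilde x]=\mu_4e$. Its martingale part has total variance $O(\eta^2A^{-4}\sum_ts_t^6)=O(\eta D_0^2)$. By Fact F.2, with probability $1-o(1)$ and uniformly for $t\le T_1$,
$$\Delta_t=H_t\big(6\mu_4e+O(\delta)\big)+o(D_0),\qquad H_t=A^{-2}\sum_{1\le j<t}\eta s_j^3\le CD_0 .$$

Since $\log s$ has increments $O(\eta)$, we have $s_t\ge cB$ for $t\le2/\eta$. At these times $\hat v_e\ge2cB-CD_0\ge s_*$. At later times $H_t\ge cD_0$, so $\Delta_e>0$ and $\hat v_e\ge2s\ge s_*$. Taking $t=T_1$ gives the formula for $\Delta_{T_1}$. ∎

To follow the heavy neurons further, consider the first variation of the loss at $f_*$:
$$\mathcal L(\psi)=\mathbb E\big[s_*x\psi(x)-\psi'(x)/s_*\big].$$
The moment assumptions give $\mathcal L(1)=\mathcal L(x)=\mathcal L(x^2)=0$ and $\mathcal L(x^3)=k$. Put $\Psi(\theta)=\mathcal L(\tanh(\theta\cdot\tilde x))$. The Taylor expansion of $\tanh$ gives, for $|\theta|\le1$,
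$$\Psi(\theta)=-\tfrac k3\theta_e^3+O(|\theta|^5),\qquad\nabla\Psi(\theta)=-k\theta_e^2\,e+O(|\theta|^4).\tag{D.2}$$

For $t\ge T_1$, let $y_t=2v_*+\Delta_t$, with coordinates $(y_e,y_b)$. Then $\hat v=y+O(\delta)$. Let $Y$ be the value of $y_e$ at time $T_1$. We have $Y=\Theta(A^{2/5})$ in case (a), and $Y=2s_*+o(1)$ in case (b). In both cases $|y_b|\le Y/8$ at time $T_1$.

**Lemma D.3** (The heavy neurons escape). *Let $n=\lceil3A^2/(k\eta Y)\rceil$. With probability $1-o(1)$, there is a time $T\in[T_1,T_1+n]$, with $T<T_*$, at which*
$$\hat v_e=(\omega+o(1))A,\qquad|\hat v|\le2\omega A .$$
*Moreover, $\hat v_e\ge s_*$ on $[T_1,T]$.*

*Proof.* Condition on the past at $T_1$. Let $T$ be the first later time at which one of the following occurs:
$$y_e\ge\omega A,\qquad y_e<0.9Y,\qquad|y_b|>y_e,\qquad t=T_1+n .$$
Before $T$, Lemma B.1 bounds the increments of $y$ by $O(\eta y_e^2/A^2)$. So $|\hat v|\le2\omega A$ up to and including time $T$, and $T<T_*$. Also, before $T$,
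$$q:=1-s_*^2/y_e^2\in[1/2,1].$$

If $f$ were replaced by $f_*$, the mean of $G(z)-g_t$ would be $\nabla\Psi(z/A)$. By (D.1), $f-f_*=O(\delta)$ in $C^1[-1,1]$. By the proof of Lemma B.1, the replacement therefore changes $G(z)-g_t$ by $O(\delta|z|^2/A^2)$. With (D.2), the drift of $y$ is
$$\frac{2k\eta y_e^2}{A^2}\Big(q\,e+O(\delta+\omega^2)\Big).$$

It follows that $1/y_e$ has increments $O(\eta/A^2)$ and drift at most $-k\eta/(2A^2)$. Its martingale part has total variance $O(n\eta^2/A^4)=o(Y^{-2})$. By Fact F.2, with probability $1-o(1)$,
$$0<\frac1{y_e}\le\frac{1.05}Y-\frac{k\eta(t-T_1)}{2A^2}\qquad(T_1\le t\le T).$$
This rules out the second and fourth exits.

The ratio $\chi=y_b/y_e$ has increments $O(\eta/A)$ and drift
$$\frac{2k\eta y_e}{A^2}\Big(-q\chi+O(\delta+\omega^2)\Big).$$
This drift points toward zero when $|\chi|\ge1/4$. The martingale part has total variance $O(n\eta^2/A^2)=O(\eta)$, so it is uniformly $o(1)$ with probability $1-o(1)$. Summing increments from the last time at which $|\chi|\le1/4$ gives $|\chi|\le1/4+o(1)$. This rules out the third exit.

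So the first exit occurs, and $\hat v_e\ge0.9Y-O(\delta)\ge s_*$ throughout. ∎

**Proof of Theorem 4.1.** By Lemmas D.1–D.3, both constrained weights exceed $\delta\ge A\kappa$ for $1\le t\le T$. So the projected and unprojected runs agree up to time $T$.

Let $\hat\theta=\hat v_T/A$. In $C^1[-1,1]$,
$$f^{(T)}-f_*=(v_T-v_*)\cdot\tilde x+2\varphi A\tanh(\hat\theta\cdot\tilde x)+o(1),$$
and this function has norm $O(\delta)$. By (D.2), $\Psi(\hat\theta)\le-k\omega^3/6$ for small $\omega$. Expand the loss at $f_*$, using that $\mathcal L$ vanishes on affine functions and that $\varphi A\ge\delta$:
$$K_T=K_G+2\varphi A\,\Psi(\hat\theta)+O(\delta^2)+o(1)\le K_G-\tfrac k3\delta\omega^3+C\delta^2+o(1).$$
Since $\delta\ll\omega^3$, we may take $\delta'=k\delta\omega^3/6$.

It remains to add up the costs, with $\delta$ and $\omega$ now fixed. We have $\Phi_0=O(1)$, and (D.1) gives $\Phi_t\le Cs_t^2$ for $1\le t\le T$.

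In case (b), $s_t=O(1)$ and $T=O(A^2/\eta)$.

In case (a), $T=O(A^{8/5}/\eta)$, and Lemma D.1 gives
$$\sum_{t\le T}\Phi_t=O(T+B^2/\eta)=O(A^{8/5}/\eta).$$
Substituting $1/\eta=\log^2A$ completes the proof. ∎

## E Related Work

The closest result is Theorem 3.1 of SDG. The observation that small $\tanh$ weights keep a CNF nearly affine is theirs. Chizat, Oyallon and Bach (2019) identified output scale as the cause of lazy training. Hu et al. (2020) proved early-time linear behavior of wide networks, and Refinetti, Ingrosso and Goldt (2023) studied the learning of low-order statistics before higher-order ones. Rawal and DeWeese (2026) study escape times from small initialization in deep networks.

Xu and Du (2023) showed that surplus neurons change the convergence rate for learning a single ReLU from exponential to polynomial. Their slowdown occurs near the optimum, whereas ours precedes any non-Gaussian learning. Ben Arous, Gheissari and Jagannath (2021) and Barzilai and Shamir (2026) prove SGD lower bounds that grow with the input dimension. Appendix D uses the standard decomposition into drift and martingale, as in the first of these papers. Drori and Shamir (2020) obtain lower bounds for adaptive step sizes on specially constructed objectives.

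The idea that a loss spike can help goes back at least to Lewkowycz et al. (2020). Gess and Heydecker (2026) analyze such spikes for SGD. The nearest precedent for our separation is Wu et al. (2024), who show that large constant steps outperform monotone constant-step gradient descent in logistic regression. Our comparison is with all schedules of bounded loss, and it determines the optimal exponent of the cumulative loss when spikes are allowed.

## F Useful Facts

**Fact F.1.** *There is $c>0$ such that $\Pr_p(|x|\le1-c)\ge c$, and $\Pr_p(|z\cdot\tilde x|\ge c|z|)\ge c$ for every $z$.*

*Proof.* The first claim holds because the unit sphere has probability zero. Since $p$ has a density, the matrix $\mathbb E[\tilde x\tilde x^\top]$ has least eigenvalue $\nu>0$. As $(z\cdot\tilde x)^2\le2|z|^2$, the event $(z\cdot\tilde x)^2\ge\nu|z|^2/2$ has probability at least $\nu/4$. ∎

**Fact F.2** (Doob's inequality). *A square-integrable vector martingale with $N_0=0$ satisfies*
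$$\Pr\Big(\max_{t\le n}|N_t|\ge h\Big)\le h^{-2}\sum_{t<n}\mathbb E|N_{t+1}-N_t|^2 .$$

**Lemma F.3** (Drift bound). *Fix $\delta,C_0>0$, let $\eta=1/\log^2A$, and let $T_*\le A^3$ be a stopping time. Let $U_t$ be an adapted process whose increments before $T_*$ are at most $C_0\eta$ in magnitude. Suppose that, before $T_*$, its drift is at most $-(\beta+\delta)\eta$ whenever $U_t>h$, where $\beta\ge0$. Then, with probability $1-o(1)$,*
$$U_t\le\delta+\max\big(h+C_0\eta,\ U_1-\beta\eta(t-1)\big)\qquad(1\le t\le T_*).$$

*Proof.* By Azuma's inequality, the stopped martingale part increases by more than $\delta(1+\eta n)$ over a given window of $n$ steps with probability at most
$$\exp\Big(-\frac{\delta^2(1+\eta n)^2}{8C_0^2\eta^2n}\Big)\le\exp\Big(-\frac{\delta^2}{2C_0^2\eta}\Big).$$
There are at most $A^6$ windows, so with probability $1-o(1)$ this happens in none of them.

On that event, $U$ increases by at most $\delta-\beta\eta n$ over any $n$ consecutive steps that all start above $h$. If $U_t>h$, apply this starting just after the last time at which $U\le h$, or from time $1$ if there is no such time. ∎
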